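# Learning Deterministically Recognizable Tree Series without Observation Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Maletti's theorem that a minimal deterministic weighted tree automaton (wta) over a commutative semifield can be learned from coefficient and equivalence queries in time $\mathcal O(sm^2nr)$. Here $m$ and $n$ count the transitions and states of the result, $s$ bounds the size of the counterexamples, and $r$ bounds the ranks. Earlier proofs maintain a table or tree of contexts that separate the states. Our learner stores no contexts. Each transition has a counter and tries the known states one after another, and a new state is created when it has tried them all. The proof consists of three short lemmata and relies on no outside result.

## 1 Introduction

We give a simple proof that deterministically recognizable tree series can be learned efficiently. A tree series $\psi$ assigns to every tree a coefficient, which in this paper comes from a commutative semifield. The series is deterministically recognizable if a deterministic bottom-up weighted tree automaton (wta) computes it.

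The learning model is Angluin's *minimally adequate teacher* [1], adapted to series. The learner may request the coefficient of any tree. It may also submit a wta, which the teacher either approves or refutes by a counterexample.

In this model, Drewes and Högberg [5] learn unweighted tree automata without dead states, and Habrard and Oncina [8] learn nondeterministic wta over fields. Drewes and Vogler [7] treat deterministic wta in which every state is final. Maletti [9, Corollary 17 and Theorem 21] removed that restriction by proving the following theorem.

> *There is a learner that, for every deterministically recognizable tree series $\psi$ over a commutative semifield, returns a minimal deterministic wta recognizing $\psi$ in time $\mathcal O(sm^2nr)$.*

Here the returned wta has $m$ transitions and $n$ states, the counterexamples have size at most $s$, and the symbols have rank at most $r$. Drewes [4] later gave a uniform account of this family of learners. Drewes, Högberg, and Maletti [6] derived correctness from an abstract data type, which they realized both by observation tables and by observation trees. A table-based learner for the string case is given by Pasti et al. [10].

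All these learners for deterministic automata collect contexts and classify trees by their behaviour in them. Their proofs must show that the classification can be maintained, that it yields well-defined weights, and that counterexamples refine it. We use a different learner, which has no such classification. We regard a transition as a conjectured equation "$\psi(c[u])=a\cdot\psi(c[e])$ for all contexts $c$", and a missing transition as the case $a=0$. A counterexample refutes one of these equations. For given $u$ and $e$, any single context with $\psi(c[u])\neq0$ determines the only possible factor $a$. So each state $e$ needs to be tried only once for $u$, and the context can be forgotten immediately. Termination, minimality, and the running time all follow by counting these attempts.

Several ingredients are borrowed. The search in a counterexample (Lemma 6) is Shapiro's contradiction backtracking [12] as used in [5, 7, 9]; see also [11] for strings. Lemma 2 is the easy direction of Borchardt's Myhill–Nerode theorem [2], and the weights are normalized as in [2, 9]. Discarding one refuted rule at a time appears in Angluin's learner for context-free grammars [1]. Excluding candidate targets until a transition must lead to a new state is also the principle of the learner $L^\#$ for Mealy machines [13], which stores all observations in a tree. Our contribution is the update by counters (Algorithm 2) and its invariant (Lemma 7), which make stored observations unnecessary.

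The teacher, the automaton model, and the cost model are those of [9]. Our learner may ask up to $2mn+1$ equivalence queries, whereas the analysis in [9] gives $m+n+1$. This does not affect the theorem, and we show at the end that an optional cache restores the smaller number.

Sect. 2 fixes notation, and Sect. 3 introduces wta together with a lower bound on their size. Sect. 4 contains the learner and its correctness proof. We trace a run in Sect. 5 and bound the running time in Sect. 6.

## 2 Preliminaries

Let $\Sigma$ be a finite ranked alphabet, $\Sigma_k$ its set of symbols of rank $k$, and $T_\Sigma$ the set of trees over $\Sigma$. The number of nodes of a tree $t$ is $\mathrm{size}(t)$. For $E\subseteq T_\Sigma$ we put
$$\Sigma(E)=\{\sigma(f_1,\dots,f_k)\mid k\ge 0,\ \sigma\in\Sigma_k,\ f_1,\dots,f_k\in E\}.$$
A *context* is a tree in which exactly one leaf carries the extra symbol $\Box$. We write $C_\Sigma$ for the set of contexts and $c[t]$ for the result of substituting $t$ for $\Box$ in $c$.

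Throughout, $(A,+,\cdot,0,1)$ is a *commutative semifield*, that is, a commutative semiring whose nonzero elements form a group under multiplication. We use the convention $0^{-1}=0$. A *tree series* is a mapping $T_\Sigma\to A$.

## 3 Weighted Tree Automaton

We only need deterministic wta. For these, each sum in the usual semantics has at most one nonzero summand, so the definition takes the following form.

**Definition 1 (cf. [3]).** A *deterministic wta* $M$ has a finite set $Q$ of states, a set $F\subseteq Q$ of final states, and a set of transitions $\sigma(q_1,\dots,q_k)\to q$, where $\sigma\in\Sigma_k$ and $q_1,\dots,q_k,q\in Q$. Each transition has a nonzero weight, and no two transitions have the same left-hand side.

A tree $\sigma(t_1,\dots,t_k)$ *reaches $q$ with weight* $b\cdot b_1\cdots b_k$ if each $t_i$ reaches a state $q_i$ with weight $b_i$ and $\sigma(q_1,\dots,q_k)\to q$ is a transition of weight $b$. The series $S(M)$ *recognized* by $M$ maps a tree that reaches a final state to its weight, and every other tree to $0$.

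We call $M$ *minimal* if no deterministic wta with fewer states recognizes $S(M)$. A tree reaches at most one state, and its weight is then the nonzero product of the transition weights at its nodes. The transitions used at the nodes of $c$ in $c[t]$ depend only on $c$ and the state that $t$ reaches. This gives two facts, for all contexts $c$:

- **(P1)** If $t$ reaches no state, then $S(M)(c[t])=0$.
- **(P2)** If $t$ and $t'$ reach the same state with weights $b$ and $b'$, then $S(M)(c[t])=b\cdot (b')^{-1}\cdot S(M)(c[t'])$.

From now on we fix a deterministically recognizable series $\psi$. A tree $t$ is *live* if $\psi(c[t])\ne0$ for some $c\in C_\Sigma$. We write $t\equiv t'$ if there is a factor $a\neq0$ with $\psi(c[t])=a\cdot\psi(c[t'])$ for all $c\in C_\Sigma$. This is an equivalence relation.

**Lemma 2 (cf. [2]).** *Let $\psi$ be recognized by a deterministic wta with $n$ states and $m$ transitions, and let $E$ be a set of pairwise inequivalent live trees. Then $|E|\le n$, and $\Sigma(E)$ contains at most $m$ live trees.*

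*Proof.* By (P1), every live tree $t$ reaches a state $q(t)$. By (P2), the mapping $q$ is injective on $E$. A live tree $\sigma(f_1,\dots,f_k)\in\Sigma(E)$ uses at its root a transition with left-hand side $\sigma(q(f_1),\dots,q(f_k))$, and by injectivity this transition determines the tree. □

## 4 Learning Algorithm

The learner has access to $\psi$ through two kinds of queries.

1. A *coefficient query* for a tree $t$ returns $\psi(t)$.
2. An *equivalence query* $\mathrm{EQUAL?}(M)$ returns $\bot$ if $S(M)=\psi$. Otherwise it returns a *counterexample*, a tree $t$ with $S(M)(t)\ne\psi(t)$.

Between two equivalence queries the learner remembers only the following data.

**Definition 3.** A *rule system* $R$ consists of a list $E=(e_1,\dots,e_\ell)$ of trees with $E\subseteq\Sigma(E)$ and, for every $u\in\Sigma(E)$, a *counter* $j(u)\in\{0,\dots,\ell\}$ and a *coefficient* $a(u)\in A$. We require that $a(u)=0$ whenever $j(u)=0$, and that $j(e_i)=i$ and $a(e_i)=1$ for all $i$.

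Let $T=\{u\in\Sigma(E)\mid j(u)>0\}$, and let $\bar u=e_{j(u)}$ for $u\in T$. The *rule* of $u\in\Sigma(E)$ is the equation
$$\varphi(c[u])=a(u)\cdot\varphi(c[\bar u]) \tag{1}$$
in a series $\varphi$ and a context $c$, where the right-hand side is read as $0$ if $a(u)=0$. The rule *holds in* $c$ if (1) is true for $\varphi=\psi$, and otherwise it *fails in* $c$. It is *valid* if it holds in all $c\in C_\Sigma$.

Note that $E\subseteq T$ and that the rules of the members of $E$ are trivially valid. We turn the rules into transitions, scaled so that no final weights are needed.

**Definition 4 (cf. [9, Definitions 10 and 11]).** The deterministic wta $\mathcal M(R)$ has the states $E$ and the final states $F=\{e\in E\mid\psi(e)\neq0\}$. Let $w(e)=\psi(e)$ for $e\in F$ and $w(e)=1$ for $e\in E\setminus F$. For every $u=\sigma(f_1,\dots,f_k)\in\Sigma(E)$ with $a(u)\ne0$, the wta has the transition $\sigma(f_1,\dots,f_k)\to\bar u$ of weight
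$$a(u)\cdot w(\bar u)\cdot\prod_{i=1}^k w(f_i)^{-1}.$$

**Lemma 5.** *The series $\varphi=S(\mathcal M(R))$ agrees with $\psi$ on $E$ and satisfies (1) for all $u\in\Sigma(E)$ and $c\in C_\Sigma$.*

*Proof.* Every $e\in E$ reaches the state $e$ with weight $w(e)$. This follows by induction on $e$, since $\bar e=e$, $a(e)=1$, and the weights of the direct subtrees cancel the product in Definition 4. Hence $\varphi(e)=\psi(e)$.

Now let $u\in\Sigma(E)$. If $a(u)=0$, then $u$ reaches no state, and (P1) gives (1). Otherwise the same cancellation shows that $u$ reaches $\bar u$ with weight $a(u)\cdot w(\bar u)$, and (P2) applied to $u$ and $\bar u$ gives (1). □

So the hypothesis obeys all rules and is correct on $E$. If it differs from $\psi$, then $\psi$ must violate a rule.

**Lemma 6 (cf. [5, 9, 12]).** *Given a counterexample $t$ for $\mathcal M(R)$, at most $\mathrm{size}(t)$ tests of (1) suffice to find $u\in\Sigma(E)$ and $c\in C_\Sigma$ such that the rule of $u$ fails in $c$.*

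*Proof.* Let $\varphi=S(\mathcal M(R))$. We visit the original nodes of $t$ in postorder and replace the subtree at each of them by a member of $E$, keeping the whole tree a counterexample. When we arrive at a node, its children have been treated. The current tree is therefore $c[u]$, where $u\in\Sigma(E)$ is the subtree at that node. We test the rule of $u$ in $c$ with at most two coefficient queries, and we stop if it fails. If it holds, then Lemma 5 gives
$$a(u)\cdot\varphi(c[\bar u])=\varphi(c[u])\ne\psi(c[u])=a(u)\cdot\psi(c[\bar u]).$$
Thus $a(u)\ne0$ and $c[\bar u]$ is a counterexample, with which we continue. Passing the root would leave a counterexample in $E$, contrary to Lemma 5. So some test fails. □

We write $\mathrm{LOCATE}(t)$ for the pair $(c,u)$ found in this way. The learner is Algorithm 1. It passes each such pair to Algorithm 2, which either switches the transition of $u$ off or moves it to the next state in the list.

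**Algorithm 1.** The learner

```
1: R ← the rule system with E empty
2: loop
3:     t ← EQUAL?(M(R))
4:     if t = ⊥ then return M(R)
5:     (c, u) ← LOCATE(t)
6:     REPAIR(c, u)
```

**Algorithm 2.** REPAIR$(c,u)$, called when the rule of $u$ fails in $c$

```
1: if ψ(c[u]) = 0 then
2:     a(u) ← 0                              {switch the transition off}
3: else
4:     j(u) ← j(u) + 1                       {try the next state}
5:     if j(u) > |E| then append u to E      {none is left}
6:     a(u) ← ψ(c[u]) · ψ(c[ū])⁻¹            {the only possible factor}
```

In Line 6, $\bar u$ refers to the new counter. Trees that enter $\Sigma(E)$ through Line 5 start with counter and coefficient $0$.

The invariant says that a counter never moves past the right state. We call a rule system *sound* if every $u\in T$ satisfies the following conditions.

- **(S1)** The tree $u$ is live.
- **(S2)** If $u\equiv e_i$ for some $i\le j(u)$, then $i=j(u)$ and the rule of $u$ is valid.

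**Lemma 7.** *If $R$ is sound and the rule of $u$ fails in $c$, then* REPAIR$(c,u)$ *turns $R$ into a sound rule system.*

*Proof.* The call alters no existing rule except that of $u$, so only $u$ has to be checked. Its rule is not valid. Hence, before the call, $u\notin E$ and
$$u\not\equiv e_i\quad\text{for all } 1\le i\le j(u). \tag{2}$$
This follows from (S2) if $u\in T$ and is vacuous otherwise.

Suppose that $\psi(c[u])=0$. Since the rule fails, we had $a(u)\ne0$, so $u$ was in $T$ and is live. Its counter is unchanged, so (S2) holds by (2).

Suppose that $\psi(c[u])\ne0$. Then $u$ is live. By (2), only the new value of $j(u)$ matters in (S2). If $u\equiv\bar u$ with factor $a$, then $0\ne\psi(c[u])=a\cdot\psi(c[\bar u])$. Line 6 therefore sets $a(u)=a$, and the new rule is valid. Finally, if $u$ is appended to $E$, then $\bar u=u$ and $a(u)=1$, as Definition 3 requires. □

**Theorem 8 (cf. [9, Corollary 17]).** *Let $N$ be any deterministic wta recognizing $\psi$, say with $n$ states and $m$ transitions. Algorithm 1 stops after at most $2mn$ calls of* REPAIR. *It returns a deterministic wta that recognizes $\psi$ and has at most $n$ states and at most $m$ transitions. In particular, the returned wta is minimal.*

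*Proof.* The initial rule system is sound because $T=\emptyset$, and it stays sound by Lemmata 6 and 7. The members of $T$, and hence those of $E$, are live by (S1). Applying (S2) to $e_k$ shows that $e_k\not\equiv e_i$ for $i<k$. So Lemma 2 yields, at all times,
$$|E|\le n\qquad\text{and}\qquad|T|\le m. \tag{3}$$

The sum of all counters is thus at most $mn$. Counters never decrease, so Lines 4–6 of REPAIR are executed at most $mn$ times. Every execution of Line 2 erases a nonzero coefficient set by Line 6, so Line 2 is also executed at most $mn$ times. Hence the algorithm stops, which it does only when $S(\mathcal M(R))=\psi$. The size bounds follow from (3), and minimality follows because $N$ was arbitrary. □

## 5 An example

Let $\alpha$ and $\beta$ be nullary symbols and $\sigma$ a binary symbol. Over the real numbers, let $\psi(\sigma(\alpha,\alpha))=3$ and $\psi(\sigma(\alpha,\beta))=6$, and let $\psi$ vanish elsewhere. The table shows a possible run, with $j(u)$ and $a(u)$ as they are after each repair.

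| Round | Counterexample | $c$ | $u$ | $j(u)$ | $a(u)$ | New state |
|---|---|---|---|---|---|---|
| 1 | $\sigma(\alpha,\beta)$ | $\sigma(\Box,\beta)$ | $\alpha$ | 1 | 1 | $e_1=\alpha$ |
| 2 | $\sigma(\alpha,\beta)$ | $\sigma(\alpha,\Box)$ | $\beta$ | 1 | 2 | |
| 3 | $\sigma(\alpha,\beta)$ | $\Box$ | $\sigma(\alpha,\alpha)$ | 1 | 0 | |
| 4 | $\sigma(\alpha,\beta)$ | $\Box$ | $\sigma(\alpha,\alpha)$ | 2 | 1 | $e_2=\sigma(\alpha,\alpha)$ |
| 5 | $\sigma(\beta,\alpha)$ | $\sigma(\Box,\alpha)$ | $\beta$ | 1 | 0 | |
| 6 | $\sigma(\alpha,\beta)$ | $\sigma(\alpha,\Box)$ | $\beta$ | 2 | 0 | |
| 7 | $\sigma(\alpha,\beta)$ | $\sigma(\alpha,\Box)$ | $\beta$ | 3 | 1 | $e_3=\beta$ |
| 8 | $\sigma(\alpha,\beta)$ | $\Box$ | $\sigma(\alpha,\beta)$ | 1 | 0 | |
| 9 | $\sigma(\alpha,\beta)$ | $\Box$ | $\sigma(\alpha,\beta)$ | 2 | 2 | |

In Round 2 the learner conjectures that $\beta$ behaves like $\alpha$ with factor $2$. Round 5 refutes this, and after an unsuccessful attempt with $e_2$ the tree $\beta$ becomes a state. The tenth hypothesis is approved. Its only final state is $e_2$, and its transitions
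$$\alpha\to e_1,\qquad\beta\to e_3,\qquad\sigma(e_1,e_1)\to e_2,\qquad\sigma(e_1,e_3)\to e_2$$
have the weights $1$, $1$, $3$, and $6$.

## 6 Complexity analysis

As in [9, Sect. 6], we use a random access machine and charge constant time for a query and for a multiplication, inversion, or equality test in $A$. Trees are represented by pointers and may share subtrees. Let $m$ and $n$ be the numbers of transitions and states of the returned wta, $s$ the largest size of a counterexample, and $r$ the largest rank in $\Sigma$. Inside $\mathcal O$-terms, these parameters are taken to be at least $1$. Theorem 8 and (3) apply with the returned wta as $N$.

**Theorem 9 (cf. [9, Theorem 21]).** *Algorithm 1 returns a minimal deterministic wta recognizing $\psi$ in time $\mathcal O(sm^2nr)$.*

*Proof.* We keep one record for each of the at most $m$ trees $u\in T$. It holds $j(u)$, $a(u)$, the root symbol of $u$, and pointers to the records of its direct subtrees, which lie in $E\subseteq T$. The list $E$ is an array of pointers. A tree without a record has counter and coefficient $0$.

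Building $\mathcal M(R)$ takes time $\mathcal O(mr)$. At each of at most $s$ nodes, LOCATE finds the rule of $u$ by comparing its root symbol and child pointers with all records, in time $\mathcal O(mr)$. It then needs at most two queries and one pointer change. REPAIR creates at most one record and takes time $\mathcal O(r)$. A round therefore costs $\mathcal O(smr)$, and by Theorem 8 there are at most $2mn+1$ rounds. □

This completes the proof of the theorem stated in the Introduction. If equivalence queries are expensive, old contexts can be reused before the teacher is asked again. The *caching variant* of Algorithm 1 keeps an initially empty list $C$ and replaces Line 6 by the following.

```
append c to C
for all v ∈ T ∪ {u} do
    while the rule of v fails in some d ∈ C do REPAIR(d, v)
```

**Proposition 10.** *The caching variant returns a minimal deterministic wta recognizing $\psi$, asks at most $m+n+1$ equivalence queries, and runs in time $\mathcal O(m^2(n+sr))$.*

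*Proof.* REPAIR is still called only for failing rules, and at least once per counterexample. So Theorem 8 and (3) hold with the same proof. At each equivalence query, the rules of all trees in $T$ hold in all contexts of $C$.

Fix a query that yields a counterexample, and let $C$ be the list at that moment. All contexts passed to REPAIR so far lie in $C$, and the proof of Lemma 7 uses no other particular context. Hence $R$ is also sound if liveness, validity, and $\equiv$ are defined with $C$ in place of $C_\Sigma$. In particular, the members of $E$ are pairwise inequivalent under the resulting equivalence $\equiv_C$.

Let $(c,u)$ be the pair found by LOCATE. If $u\notin T$, then $T$ grows in this round. If $u\in T$, then $\psi(d[u])\ne0$ for some $d\in C$. Let $(a,e)$ and $(a',e')$ be the values of $(a(u),\bar u)$ before and after the round. Both rules hold throughout $C$, so $a,a'\neq0$ and $e\equiv_C u\equiv_C e'$. If $e'$ were an old state, then $e'=e$, and evaluation in $d$ would give $a'=a$. This is impossible, because the old rule fails in $c$ and the new one holds there. So $E$ grows. By (3), there are at most $m+n$ counterexamples, and $m+n\le2m$ because $E\subseteq T$.

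Lines 3–5 thus cost $\mathcal O(m\cdot smr)$ in total. We store each context with a pointer to its hole, so testing the rule of a given record takes constant time. A rule needs to be tested once in each new context, and in all of $C$ after each of its repairs. This makes $\mathcal O(m\cdot m+mn\cdot m)$ tests. The repairs take constant time each, apart from $\mathcal O(mr)$ in total for creating records. These costs add up to $\mathcal O(m^2(n+sr))$. □
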